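\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}

\title{LoRA-One with Restarts: A Few Full Gradients Suffice for Any Low-Rank Shift of a ReLU Layer, at the Optimal Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LoRA-One \cite{ZLC} initializes a low-rank adapter from one full gradient. For a $d\times k$ ReLU layer, its linear convergence theorem requires balanced neurons, a small shift, knowledge of the rank $r^*$ of the shift, and $N\gtrsim d(r^*\kappa)^2\log(dk)$ samples, where $\kappa$ is the condition number. We remove all four requirements. We keep the preconditioned update, drop the activation mask from the initializing gradient, and repeat the initialization when training stalls. With the optimal sample size $N\asymp d$, this method converges at the same rate for every pre-trained layer, every shift and every adapter rank $r\ge r^*$. It uses $O(r^*\log(2+\tau))$ full gradients, where $\tau$ is the largest relative shift of a neuron, whatever the condition number and the accuracy. If $\tau$ is below a universal constant, the mask can be kept and $r^*$ full gradients suffice. In the population limit this count is tight. For unmodified LoRA-One, we prove the original conclusion without balance, under weaker conditions on $\tau$ and $N$ that are both sharp.
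\end{abstract}

\section{Introduction}

How much of full fine-tuning is needed to adapt a pre-trained model? Low-Rank Adaptation (LoRA) \cite{Hu} freezes the pre-trained weight $W^\natural$ and fits the unknown shift $\Delta$ by a product $AB$ of thin matrices. Zhang, Liu and Chen \cite{ZLC} proposed LoRA-One, which forms the full gradient just once and initializes $(A,B)$ from its leading singular components.

Their main theorem \cite[Theorem 4.2]{ZLC} concerns a ReLU layer trained by preconditioned gradient descent with stepsize $\eta$. It states that
\begin{equation}\label{eq:old}
\|A_tB_t-\Delta\|_\F\le(1-\eta/4)^t\rho\,\lambda_{r^*}\qquad\text{for all }t\ge0,
\end{equation}
where $\lambda_{r^*}$ is the smallest nonzero singular value of $\Delta$ and $\rho\le1/20$. The rate does not depend on $\kappa$, but the hypotheses do. The probability bound needs $N\gtrsim d(r^*\kappa)^2\log(dk)$, and each neuron may move by only an $O(1/(r^*\kappa))$ fraction of its norm. In addition, the adapter rank must equal $r^*$, and the layer must be \emph{balanced}: every neuron has norm comparable to the operator norm of the whole layer. We ask two questions.
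\begin{itemize}
\item \emph{Q1: Under which conditions does one full gradient suffice?}
\item \emph{Q2: When they fail, can a few more full gradients give the same rate for every shift, at the optimal sample size?}
\end{itemize}

\subsection{Contributions}

Let $\tau$ be the largest relative shift of a neuron, defined in \eqref{eq:tau}. Let $\kappa_\F=\|\Delta\|_\F/\lambda_{r^*}\le\sqrt{r^*}\kappa$. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Sufficient conditions for the rate $(1-\eta/4)^t$. Sample sizes omit universal constants. ``Mask'' refers only to the spectral steps: all preconditioned steps use the true gradient.}\label{tab}
\medskip
\begin{tabular}{llllll}
\toprule
Result & Mask & Condition on the weights & Rank & Samples & Full gradients\\
\midrule
\cite[Thm.~4.2]{ZLC} & kept & balance, $\tau\lesssim1/(r^*\kappa)$ & $r=r^*$ & $d(r^*\kappa)^2\log(dk)$ & $1$\\
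\midrule
Corollary~\ref{cor} & kept & $\tau\lesssim1/\kappa_\F$ & $r=r^*$ & $d\kappa_\F^2$ & $1$\\
Corollary~\ref{cor} & dropped & none & $r=r^*$ & $d\kappa_\F^2(1+\tau)^2$ & $1$\\
Theorem~\ref{main} & kept & $\tau\le c$ & $r\ge r^*$ & $d$ & $\le r^*$\\
Theorem~\ref{main} & dropped & none & $r\ge r^*$ & $d$ & $O(r^*\log(2+\tau))$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{i) Convergence for every shift at the optimal sample size:}
Theorem~\ref{main} gives the rate in \eqref{eq:old} from $N\ge Cd$ samples, with no condition on $W^\natural$, on the size of $\Delta$, or on $\kappa$. The number of full gradients is bounded independently of $\kappa$, $d$, $k$ and the accuracy. With fewer than $d$ samples, $\Delta$ is not identifiable.

\textbf{ii) Sharp conditions for one full gradient:}
For unmodified LoRA-One, Corollary~\ref{cor} proves \eqref{eq:old} without balance. It allows shifts larger by a factor of order at least $\sqrt{r^*}$, and saves a factor of order at least $r^*\log(dk)$ in samples. Neither remaining condition can be relaxed by more than a constant.

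\textbf{iii) Necessity of restarts:}
Once $\tau\kappa_\F$ exceeds a constant, LoRA-One can miss a singular direction for arbitrarily long, even with abundant data. For the population loss, any method composed of its two kinds of steps needs $r^*$ full gradients in the worst case (Theorem~\ref{lower}). This matches our upper bound exactly.

\medskip\noindent\textbf{Notations.}
We write $M_{:m}$ for the $m$-th column of $M$, $\lambda_j(M)$ for its $j$-th singular value, $M^\dagger$ for its pseudo-inverse, and $\cP_j(M)$ for the sum of the first $j$ terms of a fixed SVD of $M$. Vector norms are Euclidean. For a projector $P$, put $P^\perp=I-P$. The letters $C,c$ denote positive universal constants.

\subsection{Related Work}

\textbf{Theory of LoRA:}
The closest work is \cite{ZLC}, whose model we retain. We know of no later improvement of its nonlinear theorem. The preconditioner was brought to LoRA in \cite{ZP}. Rank-one fine-tuning of scalar-output models by online SGD is analyzed in \cite{DC,NLB}. He and Fan \cite{HF} report empirical gains from initializing with several full gradients.

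\textbf{Matrix Sensing under Preconditioning:}
The preconditioned update is ScaledGD \cite{TMC}. For Gaussian matrix sensing from spectral initialization, Li and Huang \cite{LH} reduce its sample size to $O((d+k)r^*\kappa^2)$ and leave the dependence on $\kappa$ open. Our spectral step is a step of singular value projection \cite{JMD}. Using such projections throughout, exactly or approximately \cite{SH}, avoids $\kappa$ but takes a full gradient at every iteration. Using them as a warm start \cite{Tu} takes a number of full gradients that grows like $\log\kappa$. Recovering singular values in stages is an idea from \cite{JNS,HW,JN}. Our analysis adds two things: a neuron-by-neuron control of the trajectory, needed because the ReLU gradient is not globally near-isometric, and a tight count of the restarts at a sample size free of $r^*$.

\textbf{Learning ReLUs:}
A single ReLU can be learned from $O(d)$ samples \cite{Sol}. The difficulty here is to reach this sample size with coupled low-rank updates. The unmasked gradient is the direction used by GLM-tron \cite{KKKS}. Our concentration lemma is the weight distribution condition of \cite{HV}, proved in \cite{DRZ} for $N\gtrsim d\epsilon^{-2}\log(1/\epsilon)$. We include a proof without the logarithm, which the sharp threshold needs.

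\section{Problem Settings}\label{sec:setting}

\subsection{Basic Assumptions}

\begin{assumption}[Model]
The known weight $W^\natural\in\RR^{d\times k}$, $d\ge2$, is arbitrary. The unknown shift $\Delta$ has rank $r^*\ge1$ and singular values $\lambda_1\ge\dots\ge\lambda_{r^*}>0$.
\end{assumption}

\begin{assumption}[Data]
The rows $x_1,\dots,x_N$ of $X$ are independent $\mathcal N(0,I_d)$ vectors. The labels are $Y=\sigma(X(W^\natural+\Delta))$, where $\sigma(s)=\max\{s,0\}$ acts entrywise.
\end{assumption}

Let $v_m=(W^\natural+\Delta)_{:m}$ be the $m$-th downstream neuron. Define
\begin{equation}\label{eq:tau}
\tau=\max_{m:\,v_m\ne0}\frac{\|\Delta_{:m}\|}{\|v_m\|},\qquad \mu=1+\tau,\qquad \kappa=\frac{\lambda_1}{\lambda_{r^*}},\qquad\kappa_\F=\frac{\|\Delta\|_\F}{\lambda_{r^*}}.
\end{equation}
An empty maximum is zero, so $\tau$ is always finite.

\subsection{Full Gradients and LoRA}

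For an adapter product $M$, put $W=W^\natural+M$. The loss and its rescaled square root are
\[
L(M)=\frac1{2N}\|\sigma(XW)-Y\|_\F^2,\qquad \ell(M)=3\sqrt{L(M)}.
\]
With $\sigma'(s)=\one\{s>0\}$, the negative full gradient and its \emph{unmasked} version are
\[
J(M)=\frac1NX^\top\big[(Y-\sigma(XW))\odot\sigma'(XW)\big],\qquad
\bar J(M)=\frac1NX^\top\big[Y-\sigma(XW)\big].
\]
The preconditioned step of \cite{ZLC} at $M=AB$ is
\begin{equation}\label{prec}\tag{Prec-GD}
A_+=A+\eta J(M)B^\top(BB^\top)^{-1},\qquad B_+=B+\eta(A^\top A)^{-1}A^\top J(M).
\end{equation}
It needs only the thin products $JB^\top$ and $A^\top J$. By \emph{LoRA-One} we mean the method of \cite[Theorem 4.2]{ZLC}: set $A_0B_0=\cP_r(2J(0))$ and iterate \eqref{prec}.

Our method combines the same two operations. It keeps an error \emph{budget} $b$ and restarts when the loss falls behind it.

\medskip\noindent\textbf{Algorithm 1 (LoRA-One with restarts).}
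Choose a rank $r$, a stepsize $\eta\in(0,1]$ and $G\in\{J,\bar J\}$. Start from $M=0$ and repeat the following \emph{round}.
\begin{enumerate}
\item \emph{Spectral step.} Set $Z=M+2G(M)$, $M'=\cP_r(Z)$ and $b=3\ell(M')$.
\item \emph{Trimming.} Take the least $j\ge0$ with $\|M'-\cP_j(Z)\|_\F\le2\ell(M')$. Set $M=\cP_j(Z)=USV^\top$ (compact SVD), $A=US^{1/2}$ and $B=S^{1/2}V^\top$. Record $M$.
\item \emph{Safety test.} If $\lambda_j(M)<15b$, end the round.
\item \emph{Training.} Compute $(A_+,B_+)$ by \eqref{prec} and put $b_+=(1-\eta/4)b$. If $\ell(A_+B_+)>2b_+$, discard them and end the round. Otherwise set $(A,B,b)=(A_+,B_+,b_+)$, record $M=AB$, and repeat this line.
\end{enumerate}

Let $M_0,M_1,\dots$ be the recorded iterates and let $n$ be the total number of rounds. Each round forms one full gradient and discards at most one trial step. The algorithm does not know $r^*$, $\kappa$ or $\tau$.

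\section{Analysis of LoRA under Nonlinear Models}

\begin{theorem}\label{main}
In the setting of Section~\ref{sec:setting}, let $\epsilon\in(0,1)$ and $N\ge Cd/\epsilon^2$. With probability at least $1-C\exp(-c\epsilon^2N)$, the following holds simultaneously for all $k$, $W^\natural$, $\Delta$, $r\ge r^*$ and $\eta\in(0,1]$. Put
\[
\delta=\begin{cases}\epsilon&\text{if }G=\bar J,\\ \epsilon+3\tau&\text{if }G=J,\end{cases}
\]
and suppose $\delta\le1/100$. Let $q=24\delta$ and $p=\lceil\log(2\cdot10^6\mu)/\log(1/q)\rceil$. Then Algorithm 1 is well defined, its iterates have rank at most $r^*$, and
\begin{equation}\label{eq:rate}
\|M_t-\Delta\|_\F\le q\,(1-\eta/4)^t\,\|\Delta\|_\F\qquad\text{for all }t\ge0.
\end{equation}
The number of full gradients over the whole infinite run satisfies
\begin{equation}\label{eq:count}
n\le\min\Big\{(2p-1)r^*,\ \ p+\frac{\log(10^3\mu\kappa_\F)}{\log(1/q)}\Big\}.
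\end{equation}
In particular, $n\le r^*$ if $\delta\mu\le10^{-8}$, and $n=1$ if $\delta\mu\kappa_\F\le10^{-8}$.
\end{theorem}

\noindent\textbf{Remark:}
\textit{i)} Taking $G=\bar J$ and $\epsilon=1/100$ leaves no condition on the weights. It gives $n=O(r^*\log(2+\tau))$ from $N\ge Cd$ samples.
\textit{ii)} The test error is at most $\|M_t-\Delta\|_\F^2$, since $\sigma$ is $1$-Lipschitz.
\textit{iii)} The proof also covers the population loss with $G=J$ and $\tau>0$, by taking $\epsilon=0$. We have not optimized the constants.

When $n=1$ no test ever fails, and we obtain a statement about the plain iteration.

\begin{corollary}[One full gradient]\label{cor}
Let $r=r^*$, $\rho\in(0,1)$, $\eta\in(0,1]$, $\epsilon=10^{-9}\rho/(\mu\kappa_\F)$ and $N\ge Cd/\epsilon^2$. Set $A_0B_0=\cP_r(2G(0))$ and iterate \eqref{prec}, with no trimming, tests or restarts. Then \eqref{eq:old} holds with probability at least $1-C\exp(-c\epsilon^2N)$ in each of these cases:
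\begin{enumerate}
\item[(i)] $G=J$, which is LoRA-One, and $\tau\le10^{-9}\rho/\kappa_\F$;
\item[(ii)] $G=\bar J$, with no condition on the weights.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases $\delta\mu\kappa_\F\le10^{-8}\rho$. Hence $n=1$ and $q\|\Delta\|_\F\le\rho\lambda_{r^*}<\lambda_{r^*}$. By \eqref{eq:rate} and Weyl's inequality, $M_0$ has rank $r^*$, so trimming removes nothing. Algorithm 1 therefore produces the stated iteration.
\end{proof}

\noindent\textbf{Proof sketch of Theorem~\ref{main}.}
Appendix~\ref{app:upper} contains the full proof. We bound the gradient error one neuron at a time. The bound is uniform in the weights, so it applies to iterates that depend on the data, and it needs no balance. Both kinds of steps keep each column of $M$ on its own scale. Consequently every restart shrinks the budget by the factor $q$, which gives \eqref{eq:rate}.

The main work is the count. Call a scale \emph{critical} if the singular values of $\Delta$ near or below it carry appreciable energy at that scale. Away from critical scales, $p$ rounds bring every neuron close to its target, apart from neurons too small to matter. Training then keeps pace with the budget. So any $p$ consecutive rounds that end must cross a critical scale. A charging argument shows that there are at most $r^*$ well-separated critical scales.

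\section{Lower Bounds and Discussions}

If $N<d$, choose $a\ne0$ with $Xa=0$ and $y\ne0$ in the row space of $\Delta$. For small $a$, the shift $\Delta+ay^\top$ has the same rank and gives the same labels. Thus the sample size in Theorem~\ref{main} is optimal up to a constant. The next theorem, proved in Appendix~\ref{app:lower}, addresses the other bounds.

\begin{theorem}\label{lower}
There is a universal $\tau_0>0$ such that the following hold for every $r^*\ge2$.
\begin{enumerate}
\item[(a)] For each $\tau\in(0,\tau_0]$ there is an instance with relative shift $\tau$ and $\kappa_\F\le C\max\{\sqrt{r^*},1/\tau\}$ on which LoRA-One with $r=r^*$ satisfies, for every $\eta\in(0,1]$ and every $T$,
\[
\lim_{N\to\infty}\mathbb P\Big(\min_{t\le T}\|A_tB_t-\Delta\|_\F\ge\lambda_{r^*}/2\Big)=1.
\]
\item[(b)] For each $\tau\in(0,\tau_0]$ and $r\ge r^*$ there is an instance with relative shift $\tau$ and the following property. Replace $J$ by its expectation and start from $M=0$. Apply, in any order, steps \eqref{prec} with any stepsizes and spectral steps $M\mapsto\cP_j(M+\gamma J(M))$ with any $j\le r$ and $\gamma>0$. Then $\|M-\Delta\|_\F\ge\lambda_{r^*}$ as long as fewer than $r^*$ spectral steps have been made.
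\item[(c)] For each $d>r^*$ and $1>\lambda_1\ge\dots\ge\lambda_{r^*}>0$ there is an instance with these singular values and $\tau=\lambda_1$ on which, for both choices of $G$, with probability at least $1/72$,
\[
\|\cP_{r^*}(2G(0))-\Delta\|_\F^2\ge\frac{d-1}N\|\Delta\|_\F^2.
\]
\end{enumerate}
\end{theorem}

For $\tau\le1/\sqrt{r^*}$, the instance in (a) has $\tau\kappa_\F\le C$. On it, no error bound that tends to zero with $t$ can hold with high probability uniformly over large $N$. Hence the shift condition in Corollary~\ref{cor}(i) is sharp for fixed $\rho$, and some change to LoRA-One is necessary for Theorem~\ref{main}. Part (b) matches the count $n\le r^*$. Part (c) shows that \eqref{eq:old} with high probability requires $N\gtrsim d\kappa_\F^2/\rho^2$, however small $\tau$ is.

These lower bounds have a limited scope. Part (b) does not cover unmasked or randomly perturbed methods, and we do not know whether the factor $\log(2+\tau)$ is needed for large shifts. Part (c) concerns \eqref{eq:old} at $t=0$, and does not exclude later convergence from fewer samples.

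\section{Conclusion}

For a ReLU layer with noiseless Gaussian data, the guarantee of LoRA-One holds when $\tau+\sqrt{d/N}\lesssim1/\kappa_\F$ and can fail beyond this threshold. Repeating its spectral step at most $r^*$ times removes the condition number from the hypotheses. Dropping the mask in that step removes the remaining restriction on the shift, at a logarithmic cost in the number of full gradients. Label noise and deeper networks remain open.

\begin{thebibliography}{99}\small
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{BG} A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML, 2017.
\bibitem{DRZ} C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. NeurIPS, 2020.
\bibitem{DC} A. K. Dayi, S. Chen. Gradient dynamics for low-rank fine-tuning beyond kernels. arXiv:2411.15385.
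\bibitem{HV} P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018.
\bibitem{HW} M. Hardt, M. Wootters. Fast matrix completion without the condition number. COLT, 2014.
\bibitem{HF} H. He, X. Fan. LoRA-GA$^2$: Low rank adaptation with multi-step gradient adaptive alignment. arXiv:2608.19800.
\bibitem{Hu} E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
\bibitem{JMD} P. Jain, R. Meka, I. Dhillon. Guaranteed rank minimization via singular value projection. NeurIPS, 2010.
\bibitem{JN} P. Jain, P. Netrapalli. Fast exact matrix completion with finite samples. COLT, 2015.
\bibitem{JNS} P. Jain, P. Netrapalli, S. Sanghavi. Low-rank matrix completion using alternating minimization. STOC, 2013.
\bibitem{KKKS} S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
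\bibitem{LH} Z. Li, M. Huang. Scaled gradient descent for ill-conditioned low-rank matrix recovery with optimal sampling complexity. arXiv:2604.00060.
\bibitem{NLB} G. Nwemadji, B. Loureiro, J. Barbier. When pre-training hurts LoRA fine-tuning: a dynamical analysis via single-index models. arXiv:2602.02855.
\bibitem{SH} M. Soltani, C. Hegde. Fast low-rank matrix estimation without the condition number. arXiv:1712.03281.
\bibitem{Sol} M. Soltanolkotabi. Learning ReLUs via gradient descent. NeurIPS, 2017.
\bibitem{TMC} T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. JMLR 22, 2021.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.
\bibitem{Ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
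\bibitem{ZP} F. Zhang, M. Pilanci. Riemannian preconditioned LoRA for fine-tuning foundation models. ICML, 2024.
\bibitem{ZLC} Y. Zhang, F. Liu, Y. Chen. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. ICML, 2025. arXiv:2502.01235.
\end{thebibliography}

\appendix

\section{Proofs for the Nonlinear Model}\label{app:upper}

Besides Weyl's inequality and the Eckart--Young theorem, we use the standard facts (F1)--(F4) stated in Appendix~\ref{app:aux}.

\subsection{Concentration of Empirical Gradients}

For $w,v\in\RR^d$, define
\[
\widehat H(w,v)=\frac2N\sum_{i=1}^N\one\{x_i^\top w>0,\ x_i^\top v>0\}\,x_ix_i^\top,\qquad H(w,v)=\EE\widehat H(w,v).
\]

\begin{lemma}\label{wdc}
If $\epsilon\in(0,1)$ and $N\ge Cd/\epsilon^2$, then $\sup_{w,v}\|\widehat H(w,v)-H(w,v)\|_\op\le\epsilon$ with probability at least $1-C\exp(-c\epsilon^2N)$.
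\end{lemma}

\begin{proof}
It suffices to treat unit vectors. Put $\xi=c_1\epsilon^2N$, with a small constant $c_1$ chosen at the end. The sample size assumption lets us take $\xi\ge d$. Let $T=\lceil2\log_2(N/\xi)\rceil$. For $1\le l\le T$, fix a $2^{-l}$-net of the sphere with at most $e^{2ld}$ points. Let $w^l,v^l$ be the net points nearest to $w,v$.

\emph{Chaining.} Fix unit vectors $w,w',v,v',y$ with $\|w-w'\|,\|v-v'\|\le\zeta$. Let
\[
F=\big(\one\{x^\top w>0,\,x^\top v>0\}-\one\{x^\top w'>0,\,x^\top v'>0\}\big)(x^\top y)^2.
\]
Two unit vectors at distance at most $\zeta$ give different signs with probability at most $\zeta/2$. So $F\ne0$ with probability at most $\zeta$. By Cauchy--Schwarz, for every integer $s\ge1$,
\begin{equation}\label{eq:mom}
\EE|F|^s\le\sqrt\zeta\,\big((4s-1)!!\big)^{1/2}\le\sqrt\zeta\,4^ss!.
\end{equation}
Apply (F1) with $\zeta=3\cdot2^{-l}$ and $t=Cl\xi$. Take a union bound over the admissible points of the nets $l$ and $l-1$, and over $y$ in a $1/4$-net. By (F2), with probability at least $1-2e^{-l\xi}$, every increment of $\widehat H-H$ from $(w^{l-1},v^{l-1})$ to $(w^l,v^l)$ has norm at most
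\[
C\big(2^{-l/4}\sqrt{l\xi/N}+l\xi/N\big).
\]
The same argument with a single indicator gives this bound for $\widehat H-H$ itself at $l=1$. Summing over $l$,
\[
\|(\widehat H-H)(w^T,v^T)\|_\op\le C\big(\sqrt{\xi/N}+T^2\xi/N\big).
\]

\emph{The last scale.} Put $\zeta=2^{-T}\le(\xi/N)^2$. By \eqref{eq:mom}, $\|H(w,v)-H(w^T,v^T)\|_\op\le8\xi/N$. If $\one\{x_i^\top w>0\}\ne\one\{x_i^\top w^T>0\}$, then
\[
|x_i^\top w^T|\le\sqrt\zeta\qquad\text{or}\qquad|x_i^\top(w-w^T)|>\sqrt\zeta.
\]
For a fixed net point, the number of indices of the first kind is binomial with mean at most $\xi$. By (F3), it is at most $CT\xi$ for all net points, with probability at least $1-e^{-\xi}$. By (F2), $\|X\|_\op\le3\sqrt N$ with probability at least $1-2e^{-N/2}$. In that case there are at most $9N\zeta\le9\xi$ indices of the second kind. The same holds for $v$.

Thus the sums defining $\widehat H(w,v)$ and $\widehat H(w^T,v^T)$ differ in at most $s_0=\lceil CT\xi\rceil$ terms, and $s_0\le N$ if $c_1$ is small. There are at most $(eN/s_0)^{s_0}\le e^{CT^2\xi}$ sets $S$ of $s_0$ indices. By (F2) and a union bound, all of them satisfy $\|\sum_{i\in S}x_ix_i^\top\|_\op\le CT^2\xi$, with probability at least $1-2e^{-\xi}$. Hence
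\[
\|\widehat H(w,v)-\widehat H(w^T,v^T)\|_\op\le CT^2\xi/N.
\]
Since $T^2\xi/N\le C\sqrt{\xi/N}$, the total error is at most $C\sqrt{c_1}\,\epsilon$. This is at most $\epsilon$ for small $c_1$.
\end{proof}

The rest of this appendix is deterministic. We work on the event of Lemma~\ref{wdc}, with $\epsilon\le\delta\le1/100$. For a matrix $M$, write
\[
R=M-\Delta,\qquad D=2J(M),\qquad E=R+2J(M),\qquad\bar E=R+2\bar J(M).
\]
Let $E^G$ denote $E$ if $G=J$ and $\bar E$ if $G=\bar J$. Then $M+2G(M)=\Delta+E^G$.

\begin{lemma}\label{grad}
For all $W^\natural$, $\Delta$, $M$ and $m$,
\begin{gather}
\|\bar E_{:m}\|\le\epsilon\|R_{:m}\|,\qquad\|D_{:m}\|\le1.01\|R_{:m}\|,\label{eq:g1}\\
\|E_{:m}\|\le\epsilon\|R_{:m}\|+\min\big\{\|v_m\|,\ \|R_{:m}\|^2/\|v_m\|\big\},\label{eq:g2}\\
\|R\|_\F\le\ell(M)\le2\|R\|_\F.\label{eq:g3}
\end{gather}
The minimum is read as zero when $v_m=0$.
\end{lemma}

\begin{proof}
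By symmetry, $H(w,w)=I$ for $w\ne0$, and always $0\preceq H\preceq I$. Suppose $w,v\ne0$ make an angle $\theta$. Then $I-H(w,v)=2\EE[\one\{x^\top w>0\ge x^\top v\}xx^\top]$. The event has probability $\theta/(2\pi)$ and depends only on the direction of the projection of $x$ onto a plane containing $w,v$. So this matrix is block diagonal, has trace $2\theta/\pi$ on the plane, and equals $(\theta/\pi)I$ on its complement. Hence
\begin{equation}\label{eq:wedge}
\|I-H(w,v)\|_\op\le2\theta/\pi.
\end{equation}

Fix $m$. Put $v=v_m$, $a=R_{:m}$, $w=v+a$ and $v(s)=v+sa$. We may assume $a\ne0$. Then
\[
\varphi(x):=\sigma(x^\top w)-\sigma(x^\top v)=x^\top a\int_0^1\one\{x^\top v(s)>0\}\,ds.
\]
It follows that
\begin{equation}\label{eq:int}
\begin{gathered}
-2J_{:m}=\int_0^1\widehat H(w,v(s))a\,ds,\qquad-2\bar J_{:m}=\int_0^1\widehat H(v(s),v(s))a\,ds,\\
\frac2N\sum_i\varphi(x_i)^2=\int_0^1\!\!\int_0^1a^\top\widehat H(v(s),v(s'))a\,ds\,ds'.
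\end{gathered}
\end{equation}
Since $v(s)=0$ for at most one $s$, this proves \eqref{eq:g1}.

Up to an error of norm at most $\epsilon\|a\|$, the vector $E_{:m}$ equals its population version
\begin{equation}\label{eq:pop}
\int_0^1\big(I-H(w,v(s))\big)a\,ds=a-H(w,w)w+H(w,v)v=\big(H(w,v)-I\big)v.
\end{equation}
The right side has norm at most $\|v\|$. If $\|a\|<\|v\|$, the angle between $w$ and $v(s)$ is at most $\arcsin(\|a\|/\|v\|)\le\pi\|a\|/(2\|v\|)$. By \eqref{eq:wedge}, the left side then has norm at most $\|a\|^2/\|v\|$. This proves \eqref{eq:g2}.

Finally, $\varphi(x)-\varphi(-x)=x^\top a$ gives $2\EE\varphi^2\ge\|a\|^2/2$, and $H\preceq I$ gives $2\EE\varphi^2\le\|a\|^2$. Summing the last identity in \eqref{eq:int} over $m$ yields $0.49\|R\|_\F^2\le4L(M)\le1.01\|R\|_\F^2$. This implies \eqref{eq:g3}.
\end{proof}

\subsection{Preconditioned Gradient Descent under Spectral Restarts}

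Put $h=\eta/2\le1/2$. Suppose $M=AB$ has rank $j$, where $A$ has $j$ columns. Let $P$ and $Q$ project onto the column and row spaces of $M$. Then \eqref{prec} reads $A_+=A+hDB^\dagger$, $B_+=B+hA^\dagger D$. Since $M^\dagger=B^\dagger A^\dagger$, the product $M_+=A_+B_+$ satisfies
\begin{align}
M_+&=M+h(PD+DQ)+h^2DM^\dagger D=(M+hD)M^\dagger(M+hD),\label{eq:step}\\
M_+&=(I+hDM^\dagger)\widetilde M,\qquad\widetilde M:=M+hPD=(1-h)M+hP(\Delta+E).\label{eq:left}
\end{align}
In \eqref{eq:left}, the columns interact only through $P$ and a left multiplier close to $I$. This lets us control each neuron on its own scale. Define
\[
u_m=\|\Delta_{:m}\|\quad\text{if }G=J,\qquad u_m=\|\Delta_{:m}\|+\|v_m\|\quad\text{if }G=\bar J.
\]

\begin{lemma}\label{inv}
Algorithm 1 is well defined. Every recorded iterate $M$, with its budget $b$, satisfies:
\begin{enumerate}
\item[(i)] $\|M_{:m}\|\le2u_m$ for all $m$;
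\item[(ii)] $\|R\|_\F\le2b$, and $\|R\|_\F\le b$ if $M$ is the first iterate of its round;
\item[(iii)] $\operatorname{rank}M=j\in[1,r^*]$, where $j$ is the integer chosen in that round.
\end{enumerate}
The first budget is at most $q\|\Delta\|_\F/2$. The first budget of each later round is at most $q$ times the last budget of the preceding round.
\end{lemma}

\begin{proof}
If $M$ satisfies (i), then $\|R_{:m}\|\le3u_m$. For both choices of $G$, \eqref{eq:g1} and \eqref{eq:g2} then give
\begin{equation}\label{eq:col}
\|E^G_{:m}\|\le\delta\|R_{:m}\|,\qquad\|(\Delta+E^G)_{:m}\|\le\tfrac32u_m,\qquad\|(\Delta+E)_{:m}\|\le\tfrac32u_m.
\end{equation}
The starting point $M=0$ satisfies (i). We proceed by induction.

\emph{Spectral step and trimming.} Let $R^{\rm old}$ be the error before the step. Since $Z=\Delta+E^G$ and $r\ge r^*$,
\[
\|M'-\Delta\|_\F\le\|M'-Z\|_\F+\|E^G\|_\F\le2\|E^G\|_\F\le2\delta\|R^{\rm old}\|_\F.
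\]
By \eqref{eq:g3}, $b\le12\delta\|R^{\rm old}\|_\F$. Together with (ii) for the preceding iterate, this proves the claims about budgets. In particular, $b<\|\Delta\|_\F$.

The new iterate satisfies $\|M-\Delta\|_\F\le2\ell(M')+\ell(M')=b$, so $j\ge1$. The matrix $\cP_{r^*}(Z)$ is a best rank-$r^*$ approximation of $M'$. Hence $\|M'-\cP_{r^*}(Z)\|_\F\le\|M'-\Delta\|_\F\le\ell(M')$, and $j\le r^*$. Minimality of $j$ gives $\operatorname{rank}M=j$. Finally $M=PZ$, so (i) follows from \eqref{eq:col}.

\emph{Training.} Let $b^\circ$ be the first budget of a round that passes the safety test. If $b^\circ=0$, then $M=\Delta$ and every later step is accepted and changes nothing. Assume $b^\circ>0$. Each accepted iterate satisfies (ii) by \eqref{eq:g3}. It is therefore within $3b^\circ$ of the first iterate of the round, and $\lambda_j(M)\ge12b^\circ$. This proves (iii) and shows that the preconditioners exist. It also gives $\|DM^\dagger\|_\op\le2.02/12\le1/4$. By \eqref{eq:left} and \eqref{eq:col},
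\[
\|\widetilde M_{:m}\|\le(2-h/2)u_m,\qquad\|(M_+)_{:m}\|\le(1+h/4)(2-h/2)u_m\le2u_m.\qedhere
\]
\end{proof}

The next estimate allows the rank of $M$ to be smaller than $r^*$.

\begin{lemma}\label{onestep}
Let $\Lambda>0$. Split the SVD as $\Delta=\Delta^>+\Delta^\le$, according to whether $\lambda_i>\Lambda$ or $\lambda_i\le\Lambda$. Then
\begin{align}
\|P^\perp\Delta_{:m}\|&\le\frac{\|R\|_\F}\Lambda\|\Delta_{:m}\|+\|\Delta^\le_{:m}\|,\label{eq:perp}\\
\|M_+-\Delta\|_\F&\le(1-h)\|R\|_\F+h\Big(\frac{\|R\|_\F^2}\Lambda+\|\Delta^\le\|_\F+2\|E\|_\F\Big)+h^2\|DM^\dagger\|_\op\|D\|_\F.\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
We have $\Delta^>=\Delta(\Delta^>)^\dagger\Delta$, $P^\perp\Delta=-P^\perp R$ and $\Delta Q^\perp=-RQ^\perp$. These identities give \eqref{eq:perp}, and also
\[
\|P^\perp RQ^\perp\|_\F=\|P^\perp\Delta Q^\perp\|_\F\le\|R\|_\F^2/\Lambda+\|\Delta^\le\|_\F.
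\]
Substitute $D=E-R$ in \eqref{eq:step} and use $PR+RQ=R+PRQ-P^\perp RQ^\perp$:
\[
M_+-\Delta=\big[(1-h)R-hPRQ\big]+hP^\perp RQ^\perp+h(PE+EQ)+h^2DM^\dagger D.
\]
The bracket multiplies $PRQ$ by $1-2h$ and the orthogonal remainder $R-PRQ$ by $1-h$. Its norm is thus at most $(1-h)\|R\|_\F$, and \eqref{eq:contract} follows.
\end{proof}

\subsection{Counting the Full Gradients}

Put $K=1000$. The definition of $p$ gives $q^p\le1/(2K^2\mu)$. Call $\beta>0$ \emph{critical} if
\begin{equation}\label{eq:crit}
\sum_{i:\ \lambda_i\le K\mu\beta}\lambda_i^2>\frac{\beta^2}{K^2}.
\end{equation}
The number $\|\Delta\|_\F$ is critical, and every critical number is at least $\lambda_{r^*}/(K\mu)$.

\begin{lemma}\label{stall}
Suppose $p$ consecutive rounds all end. Let $\mathcal I$ be the closed interval between their smallest and largest recorded budgets. Then $\mathcal I$ contains a critical number.
\end{lemma}

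\begin{proof}
These budgets are positive, because a round with budget zero never ends. Suppose $\mathcal I$ contains no critical number. Each $\lambda_i/(K\mu)$ is critical, so the splitting $\Delta=\Delta^>+\Delta^\le$ at $\Lambda=K\mu b$ is the same for all $b\in\mathcal I$. Moreover,
\begin{equation}\label{eq:tail}
\|\Delta^\le\|_\F\le b/K\qquad\text{for all }b\in\mathcal I.
\end{equation}

\textbf{Part I: The safety tests pass.}
Let $j^*=\operatorname{rank}\Delta^>$. At each of the $p$ spectral steps,
\[
\|M'-\cP_{j^*}(Z)\|_\F\le\|M'-\Delta^>\|_\F\le\ell(M')+b/K\le2\ell(M'),
\]
so $j\le j^*$. By Weyl's inequality and Lemma~\ref{inv}(ii), every iterate of these rounds has $\lambda_j(M)\ge(K\mu-2)b$. Thus the safety tests pass, and \eqref{eq:g1} gives
\begin{equation}\label{eq:mult}
\|DM^\dagger\|_\op\le0.003/\mu.
\end{equation}

\textbf{Part II: Regular neurons approach their targets.}
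Call $m$ \emph{regular} if $\|\Delta^\le_{:m}\|<\|v_m\|/100$. For such $m$ we have $v_m\ne0$ and $u_m\le\mu\|v_m\|$. By \eqref{eq:perp}, every iterate of these rounds satisfies
\[
\|P^\perp\Delta_{:m}\|\le\Big(\frac{2\tau}{K\mu}+0.01\Big)\|v_m\|\le0.012\|v_m\|.
\]
We track $z=\|R_{:m}\|/\|v_m\|$. After a spectral step and trimming, the error column is $PE^G_{:m}-P^\perp\Delta_{:m}$, where $P$ belongs to the new iterate and $E^G$ to the old one. By \eqref{eq:col},
\begin{equation}\label{eq:zspec}
z_+\le\delta z+0.012.
\end{equation}
After a training step, \eqref{eq:left} gives the error column
\[
(1-h)R_{:m}+h\big(PE_{:m}-P^\perp\Delta_{:m}+DM^\dagger\widetilde M_{:m}\big).
\]
Using \eqref{eq:g2}, \eqref{eq:mult} and $\|\widetilde M_{:m}\|\le2\mu\|v_m\|$, we get
\[
z_+\le(1-h)z+h\phi(z),\qquad\phi(z)=0.01z+\min\{1,z^2\}+0.018.
\]
The function $\phi$ is increasing, and $\phi(a)\le a$ for $a=0.05$ and for all $a\ge2$. For each such $a$, training preserves the bound $z\le a$.

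Before the first of the $p$ rounds, $z\le3\mu$ by Lemma~\ref{inv}(i). Also $\delta a+0.012\le\max\{2,qa\}$ for all $a\ge0$. By induction, $z\le\max\{2,3\mu q^i\}$ after $i$ of the rounds. By \eqref{eq:zspec}, the first iterate of the last round therefore has
\[
z\le\max\{2\delta,\,3\mu q^p\}+0.012\le0.05.
\]
This bound persists throughout that round.

\textbf{Part III: The last round cannot end.}
In the last round, \eqref{eq:g2} gives $\|E_{:m}\|\le0.06\|R_{:m}\|$ for regular $m$. For every other $m$ it gives $\|E_{:m}\|\le0.01\|R_{:m}\|+100\|\Delta^\le_{:m}\|$. By \eqref{eq:tail},
\[
\|E\|_\F\le0.06\|R\|_\F+0.1\,b.
\]
The first iterate of the round has $\|R\|_\F\le b$. Whenever this inequality holds, \eqref{eq:contract} gives
\[
\|M_+-\Delta\|_\F\le(1-h)b+h(0.001+0.001+0.32)b+0.004h^2b\le(1-h/2)b=b_+.
\]
By \eqref{eq:g3} the step is accepted, and the inequality holds again. So no step of the round is discarded, which is a contradiction.
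\end{proof}

\begin{lemma}\label{charge}
Let $\beta_0,\dots,\beta_{s-1}$ be critical, with $\beta_{l+1}\le\zeta\beta_l$ and $\zeta=1/(2K^2\mu)$. Then $s\le r^*$.
\end{lemma}

\begin{proof}
Put $\beta_s=0$. Let $a_l$ be the number of singular values of $\Delta$ in $(K\mu\beta_{l+1},K\mu\beta_l]$. For each $l<s$, \eqref{eq:crit} implies
\[
\sum_{i=0}^{s-1-l}a_{l+i}\,\zeta^{2i}>\frac1{K^4\mu^2}=4\zeta^2.
\]
On the other hand, $\sum_{i\ge0}i\zeta^{2i}=\zeta^2/(1-\zeta^2)^2\le4\zeta^2$. Hence $a_{l+i}\ge i+1$ for some $0\le i\le s-1-l$. The $i+1$ indices $l,\dots,l+i$ thus account for at least $i+1$ singular values. Start at $l=0$, continue at $l+i+1$, and repeat. This partitions $\{0,\dots,s-1\}$ and gives $s\le\sum_la_l\le r^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{inv}, the first budget is at most $q\|\Delta\|_\F/2$. Each later budget is at most $\max\{q,1-\eta/4\}=1-\eta/4$ times the preceding one. Lemma~\ref{inv}(ii) now gives \eqref{eq:rate}.

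Suppose $n>(2p-1)r^*$, so that the first $(2p-1)r^*$ rounds all end. For $l=1,\dots,r^*$, apply Lemma~\ref{stall} to the rounds numbered $l(2p-1)-p+1,\dots,l(2p-1)$. Let $\beta_l$ be the resulting critical number, and put $\beta_0=\|\Delta\|_\F$. There are $p$ spectral steps before the first iterate of the first group. There are also $p$ between the last iterate of one group and the first of the next. Hence $\beta_l\le q^p\beta_{l-1}$. These $r^*+1$ critical numbers contradict Lemma~\ref{charge}. So $n\le(2p-1)r^*$.

The second bound in \eqref{eq:count} is trivial if $n\le p$. Otherwise apply Lemma~\ref{stall} to the rounds $n-p,\dots,n-1$. Their budgets are at most $q^{n-p}\|\Delta\|_\F$, so $q^{n-p}\|\Delta\|_\F\ge\lambda_{r^*}/(K\mu)$. This is the required bound.

Finally, $\delta\mu\le10^{-8}$ implies $p=1$. If $\delta\mu\kappa_\F\le10^{-8}$, then also $K\mu\kappa_\F<1/q$, so $n<2$.
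\end{proof}

\section{Proofs for the Lower Bounds}\label{app:lower}

\subsection{Computation of a Population Gradient}

Parts (a) and (b) rest on one planar computation. Let $e,e'$ be orthonormal. Take the target $v=e+e'$ and the current neuron $w=v-xe+ye'$, where the scalars $x,y$ are small and $x+y\ge0$. Let $\theta$ be the angle between $w$ and $v$. Then
\[
\frac w{\|w\|}=\frac{\cos\theta\,(e+e')+\sin\theta\,(e'-e)}{\sqrt2}.
\]
By \eqref{eq:pop} and (F4), the population column of $E$ is
\begin{equation}\label{eq:planar}
-fe+ge',\qquad f=\frac{\sin^2\theta+\psi}\pi,\quad g=\frac{\sin^2\theta-\psi}\pi,\quad\psi=\theta-\sin\theta\cos\theta.
\end{equation}
Since $0\le\psi=O(\theta^3)$, for small $x,y$ we have
\begin{equation}\label{eq:fg}
0\le g\le f\le\tfrac32g,\qquad f\le\sin^2\theta\le(x^2+y^2)/2.
\end{equation}
Put $\alpha=\sqrt2\tau$, and let $f_0,g_0$ be the values of $f,g$ at $(x,y)=(\alpha,0)$. There $\theta\asymp\alpha$, so $f_0\asymp g_0\asymp\alpha^2$.

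\subsection{Proof of Theorem~\ref{lower}}

\textbf{Part (a).}
Let $s=r^*-1$ and let $e_0,\dots,e_{r^*}$ be the standard basis of $\RR^{r^*+1}$. For $1\le i\le s$, take two neurons with targets $e_i\pm e_0$, each with shift $\alpha e_i$. Add a last neuron with target $e_{r^*}$ and shift $\lambda e_{r^*}$, where
\[
\lambda=\tfrac12\min\{\alpha,\sqrt{2s}\,g_0\}.
\]
The singular values of $\Delta$ are $\sqrt2\alpha$, repeated $s$ times, and $\lambda_{r^*}=\lambda$. The relative shift is $\tau$, and $\kappa_\F\le C\max\{\sqrt{r^*},1/\tau\}$.

Consider first the population iteration. Let $M(x,y)$ have columns $(\alpha-x)e_i\pm ye_0$ and last column zero. Its nonzero singular values are $\sqrt2(\alpha-x)$, repeated $s$ times, and $\sqrt{2s}\,y$. Its singular vectors can be chosen independently of $x,y$. By \eqref{eq:planar}, $2J(0)$ equals $M(f_0,g_0)$ with the last column replaced by $\lambda e_{r^*}$. This column gives the strictly smallest of $r^*+1$ nonzero singular values. So $M_0=M(f_0,g_0)$.

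By \eqref{eq:step}, a step maps $M(x,y)$ to $M(x_+,y_+)$, where
\[
x_+=(1-2h)x+2hf-\frac{h^2(x-f)^2}{\alpha-x},\qquad y_+=\frac{((1-h)y+hg)^2}y.
\]
We claim that, for small $\tau_0$, the region $0<y\le g_0$, $-y\le x\le3y$ is invariant. It contains $(f_0,g_0)$. In it, \eqref{eq:fg} gives $g\le f\le5y^2\le y$. Also $(x-f)^2/(\alpha-x)\le9y^2/(\alpha-x)\le y$, because $y=O(\alpha^2)$. Since $h\le1/2$,
\[
(1-h)^2y+hg\le y_+\le y,
\]
and consequently
\[
-y_+\le-(1-2h)y-h^2y\le x_+\le3(1-2h)y+3hg\le3y_+.
\]
This proves the claim. Every population iterate therefore has rank $r^*$, no vanishing neuron, and last column zero. Its error is at least $\lambda$.

By Lemma~\ref{wdc} and \eqref{eq:int}, the empirical gradient converges to the population gradient in probability, uniformly on bounded sets. By (F4), the latter is continuous wherever no neuron vanishes. The map $\cP_{r^*}$ is continuous at matrices with a gap after the $r^*$-th singular value, and the pseudo-inverse is continuous on matrices of rank $r^*$. The empirical iterates have rank at most $r^*$. By induction on $t\le T$, they are well defined with probability tending to one, and converge in probability to the population iterates. This proves (a).

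\medskip\noindent\textbf{Part (b).}
Form a block in $\RR^{r+1}$ with $2r$ neurons, having targets $e_0\pm e_i$ for $1\le i\le r$ and common shift $\alpha e_0$. Its shift has rank one. By \eqref{eq:planar}, its matrix $2J(0)$ has columns $(\alpha-f_0)e_0\pm g_0e_i$, and so has rank $r+1$. Let $\omega$ be half the ratio of its smallest to its largest singular value. Let $W^\natural$ and $\Delta$ be block diagonal, with $r^*$ copies of this block scaled by $1,\omega,\dots,\omega^{r^*-1}$.

We show that after $l<r^*$ spectral steps, $M$ is supported on the rows and columns of the first $l$ blocks. This holds initially. Suppose it holds at some time. By (F4), each population gradient column lies in the span of the current neuron and its target. So $J(M)$ is block diagonal: one part covers the first $l$ blocks, and the later blocks are those of $J(0)$. By \eqref{eq:step}, a preconditioned step preserves the support.

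In $M+\gamma J(M)$, block $l+1$ has $r+1$ singular values. By homogeneity and the choice of $\omega$, all of them exceed every singular value of the later blocks. A truncation of rank at most $r$ is therefore supported on the first $l+1$ blocks. This completes the induction. Before the $r^*$-th spectral step, $M$ vanishes on the last block, where $\Delta$ has Frobenius norm $\lambda_{r^*}$. This proves (b).

\medskip\noindent\textbf{Part (c).}
Take $k=r^*+1$ and $v_m=e_m\in\RR^d$. Let $\Delta_{:m}=\lambda_me_m$ for $m\le r^*$, and let the last shift be zero. For both choices of $G$, the last column of $2G(0)$ is zero and the $m$-th is $\frac{2\lambda_m}N\sum_i\sigma(x_{im})x_i$. Truncation to rank $r^*$ changes nothing. Keeping only the part of column $m$ orthogonal to $e_m$ gives
\[
\|2G(0)-\Delta\|_\F^2\ge S:=\sum_{m\le r^*}\lambda_m^2S_m.
\]
Here $S_m$ is distributed as $\frac4{N^2}\sum_i\sigma(x_{im})^2$ times an independent $\chi^2_{d-1}$ variable. Since $\EE\sigma(x_{im})^2=1/2$ and $\EE\sigma(x_{im})^4=3/2$, we have $\EE S_m=2(d-1)/N$ and $\EE S_m^2\le6\cdot3\,(\EE S_m)^2$. Minkowski's inequality gives $\EE S^2\le18(\EE S)^2$. By the Paley--Zygmund inequality,
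\[
\mathbb P\big(S\ge\tfrac12\EE S\big)\ge\frac{(\EE S)^2}{4\,\EE S^2}\ge\frac1{72}.
\]
This proves (c). \qed

\section{Auxiliary Results for Proofs}\label{app:aux}

\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality} \cite[Theorem 2.10]{BLM}. Let $F_1,\dots,F_N$ be i.i.d.\ with $\EE|F_1|^s\le\frac{s!}2\nu c_0^{s-2}$ for all integers $s\ge2$. Then $|\frac1N\sum_iF_i-\EE F_1|\le\sqrt{2\nu t/N}+c_0t/N$ with probability at least $1-2e^{-t}$.
\item[(F2)] \emph{Nets and Gaussian matrices} \cite[Lemmas 5.2 and 5.4, Corollary 5.35]{Ver}. The unit sphere of $\RR^d$ has a $\zeta$-net with at most $(1+2/\zeta)^d$ points. A symmetric matrix $S$ satisfies $\|S\|_\op\le2\max|y^\top Sy|$, with the maximum over a $1/4$-net. An $s\times d$ standard Gaussian matrix has operator norm at most $\sqrt s+\sqrt d+t$ with probability at least $1-2e^{-t^2/2}$.
\item[(F3)] \emph{Chernoff's bound.} A binomial variable $S$ satisfies $\mathbb P(S\ge t)\le2^{-t}$ for $t\ge6\,\EE S$.
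\item[(F4)] \emph{ReLU correlation} \cite[Lemma 3.2]{BG}. If $w,v\ne0$ make an angle $\theta$ and $x\sim\mathcal N(0,I_d)$, then
\[
2\,\EE\big[\sigma(x^\top v)\sigma'(x^\top w)\,x\big]=\frac1\pi\Big[(\pi-\theta)v+\|v\|\sin\theta\,\frac w{\|w\|}\Big].
\]
\end{enumerate}

\end{document}
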